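# Near-Tight Message–Error Trade-offs for Network Assortativity under One-Round Shuffle Privacy with a Public Degree Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The assortativity coefficient tells whether the nodes of a network attach to nodes of similar degree. Ma, Ouyang and Hu proposed edge-private estimators for its numerator, the assortativity factor. They recommended shuffling as the most accurate approach and asked for tight bounds on the mean squared error (MSE).

We determine, up to logarithmic factors, how far one round of shuffling can go when each user knows only his/her neighbors and sends at most $m$ anonymous messages of any length. We consider graphs with $n$ nodes, $M$ edges and a public degree bound $d$, where $\max\{n,2d^2\}\le M\le nd/6$. Privacy is required among graphs that obey the degree bound, with constant $\varepsilon$ and inverse-polynomial $\delta\le 1/n$, and all users follow the protocol. For $m\le cd/\log n$, the optimal MSE is $\tilde\Theta(\min\{d^2,\ d^5/(mM)\})$. For $m\ge Cd\log^{10}n$, it is $\Theta(d^4/M^2)$, the error of a trusted curator. Thus, once $d\ge c^{-1}\log n$, the error falls by a factor $\Omega(M)$ within a polylogarithmic window around $m=d$. All results are information-theoretic.

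## 1 Introduction

Degree mixing is a basic structural feature of a network. In many social networks, well-connected individuals befriend one another, whereas technological networks often join hubs to peripheral nodes. Newman's assortativity coefficient [2, 3] measures this tendency. Computing it requires combining the degrees at the two ends of every edge, and the edges are what the users wish to keep private.

Ma, Ouyang and Hu [1] gave three algorithms for this task under differential privacy (DP). $\mathbf{Local_{ru}}$ uses one round of local DP (LDP). $\mathbf{Shuffle_{ru}}$ adds a second round and a shuffler. $\mathbf{Decentral_{ru}}$ assumes that users see their friends' friends. They rank the shuffled algorithm first and attribute its advantage to privacy amplification.

This raises the question of what a shuffler is worth for assortativity. With unlimited messages, one round of shuffling can simulate any central mechanism [11]. We therefore measure the error against the number $m$ of messages per user. Under the assumptions in the abstract, which Section 3 makes precise, our contributions are as follows.

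- We prove that every one-round protocol with $m\le cd/\log n$ has MSE $\Omega(\min\{d^2,\ d^5/(mM\log n)\})$. The bound allows public randomness, user-specific randomizers, long messages and biased estimators.
- We match this bound up to logarithmic factors. The reports of $\mathbf{Local_{ru}}$ already give MSE $O(d^2)$, and a new algorithm $\mathbf{Sample_{ru}}$ gives $\tilde O(d^5/(mM))$ for $m\le d$. In particular, a shuffler gains only a constant factor when $m\le cd^3/(M\log n)$.
- We design $\mathbf{Lock_{ru}}$, which attains the optimal central MSE $\Theta(d^4/M^2)$ in one round with $O(d\log^{10}n)$ short messages per user. This is a factor $\Omega(n)$ below the bound $O(n^3d^6/M^4)$ of $\mathbf{Decentral_{ru}}$, and it needs no two-hop views.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the algorithms and lower bounds. Sections 5 and 6 discuss limitations and conclude.

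## 2 Related Work

### 2.1 Non-private network assortativity analysis

Newman introduced the coefficient in [2] and treated general mixing patterns in [3]. Only one term of it is not determined by the degree sequence, and that term counts walks with three edges. This links assortativity to walk and path counting.

### 2.2 Private graph statistics

Under edge LDP, Hu, Wang and Dong [5] count three-edge walks in two rounds with additive error $\tilde O(\sqrt n\,d^2)$. Chen and Peng [6] show that this order is optimal for three-edge paths with any number of rounds. $\mathbf{Lock_{ru}}$ counts the walks with error $O(d^2)$. Eden et al. [4] prove a one-round lower bound for triangles in dense graphs. We borrow their mix-and-match device of running each randomizer on two completions of a neighbor list.

In the shuffle model [9], Imola et al. [7] and Fang and Yi [8] give subgraph counting algorithms. Imola et al. also explain why amplification theorems do not apply directly to neighbor lists. Chen et al. [10] prove message lower bounds for tabular data, using the fact that a user's messages can be located at a cost of $O(m\log n)$ bits. We adapt that idea. Under edge privacy, the output in which the messages are located can itself carry much information about a neighbor list. We control it by combining a cycle expansion, as in work on planted partitions [16], with a posterior argument in the spirit of [17].

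Bitansky et al. [11] prove that shuffling can compute every function with statistical security. We know of no way to derive from their general result a per-user cost governed by the degree. Our construction uses the secure summation of Ishai et al. [13] and the encoding of a count as a matrix rank from Halevi et al. [12]. Starting from a leaky encoding and then removing the leak is in the spirit of [11]. What we add is a gadget shared by several anonymous senders, whose number one user can top up because he/she knows who they are.

## 3 Preliminary

### 3.1 Notations

The users are $v_1,\dots,v_n$. User $v_i$ holds the neighbor list $\mathbf a_i$ and has degree $d_i$. Let $T_i$ be the sum of the degrees of the neighbors of $v_i$. Let $\mathcal G_d$ be the set of simple graphs on these users with maximum degree at most $d$. As in [1], the number $M$ of edges is known. Throughout, we assume

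$$\max\{n,2d^2\}\le M\le nd/6,\qquad n^{-C_0}\le\delta\le 1/n. \tag{1}$$

The parameters $\varepsilon>0$ and $C_0\ge1$ are fixed, all constants may depend on them, and $n$ is sufficiently large. Note that (1) gives $6\le d\le n/12$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$.

### 3.2 Assortativity Coefficient

Following [1], we estimate the numerator of the coefficient, called the assortativity factor:

$$r_u=\frac{X}{2M}-\Big(\frac{Q}{2M}\Big)^2,\qquad X=\sum_j d_jT_j=2\sum_{ij\in E}d_id_j,\qquad Q=\sum_j d_j^2 .$$

We have $X\le 2Md^2$, $Q\le 2Md$ and $\sum_jT_j^2\le 2Md^3$. Our algorithms compute estimates $\hat X,\hat Q$, clip them to $[0,2Md^2]$ and $[0,2Md]$, and substitute them in the formula. The result satisfies $|\hat r_u-r_u|\le 2d^2$ and

$$(\hat r_u-r_u)^2\le \frac{(\hat X-X)^2+2d^2(\hat Q-Q)^2}{M^2}. \tag{2}$$

### 3.3 Differential Privacy

Two laws $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(S)\le e^\varepsilon P'(S)+\delta$ for every event $S$, and vice versa. Closeness survives post-processing and mixing. The ends of a chain of $t$ close pairs are $(t\varepsilon,te^{t\varepsilon}\delta)$-close. A mechanism provides *$(\varepsilon,\delta)$-edge DP* if its output laws are close on any two graphs of $\mathcal G_d$ that differ in one edge.

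We use the Laplace mechanism and its discrete version. We also use the binomial mechanism [15]: for fixed $\varepsilon_0>0$ and some $L=O(\log(2/\delta_0))$, the laws of $\mathrm{Bin}(L,\frac12)$ and $1+\mathrm{Bin}(L,\frac12)$ are $(\varepsilon_0,\delta_0)$-close.

### 3.4 Shuffle Model

In an *$m$-message protocol*, a public random string $\omega$ is drawn. Each user applies his/her own randomizer, with independent private coins, to $(\omega,\mathbf a_i)$ and sends at most $m$ messages. The collector sees $\omega$ and all messages in random order. This view must provide $(\varepsilon,\delta)$-edge DP.

Let $q\ge n$ be prime and $\lambda=\lceil\log_2q\rceil$. To *contribute* $y\in\mathbb F_q$ to a *mailbox*, a user splits $y$ into uniformly random additive shares and sends each share tagged with the name of the mailbox. A matrix mailbox consists of one mailbox per entry.

**Lemma 3.1** ([13]; [14, Lemma 2.1]). *With $O(\lambda)$ shares per contribution, the following holds for every $2\le t\le n$. Any two $t$-tuples of contributions with the same sum produce shuffled shares whose laws are within total variation distance $2^{-\lambda}$.*

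### 3.5 Utility Metrics

The MSE of a protocol is the maximum of $\mathbb E(\hat r_u-r_u)^2$ over the graphs of $\mathcal G_d$ with exactly $M$ edges. Privacy is required on all of $\mathcal G_d$.

## 4 Schemes and Lower Bounds

Table 1 collects the results of this section. Privacy is proved in the text, and the MSE bounds are proved in the Supplementary Material.

**Table 1: optimal MSE of $m$-message protocols under (1).**

| Messages per user | Lower bound | Upper bound |
|---|---|---|
| $1\le m\le cd/\log n$ | $\Omega\big(\min\{d^2,\frac{d^5}{mM\log n}\}\big)$ | $O\big(\min\{d^2,\frac{d^5\log^3n}{mM}\}\big)$ |
| $m\ge Cd\log^{10}n$ | $\Omega(d^4/M^2)$ | $O(d^4/M^2)$ |

*Remark.* We do not build on $\mathbf{Shuffle_{ru}}$, because its privacy claim [1, Theorem 4.5] fails. There, user $v_i$ sends $d_i\sum_{j<i}(\tilde a_{ij}-p)\tilde d_j/(1-2p)$, where the $\tilde a_{ij}$ are noisy bits, the $\tilde d_j$ are Laplace-perturbed degrees, $0<p<\frac12$, and $d_i$ is the true degree. On the empty graph all these messages are zero. After adding the edge $v_1v_2$, the message of $v_2$ is almost surely nonzero. The two views are therefore not $(\varepsilon,\delta)$-close for any $\delta<1$.

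### 4.1 One-Round Algorithm for Assortativity Factor with Few Messages

If each user names each neighbor with probability proportional to his/her own degree, then the number of times $v_j$ is named estimates $T_j$. Choose $L=\Theta(\log n)$ for the binomial mechanism with parameters $(\varepsilon/6,\ \delta e^{-\varepsilon}/6)$.

**Algorithm 1: $\mathbf{Sample_{ru}}$, for $1\le m\le d$.** There are three tasks.

1. *Report.* Send $(i,\tilde d_i)$, where $\tilde d_i=d_i+\mathrm{Lap}(6/\varepsilon)$.
2. *Sample.* Pad the neighbor list with blanks to length $d$, and draw two independent uniform orderings of it. For each position $t\le s$ at which neither ordering has a blank, select the entry of the first ordering. Send the name of each selected neighbor who is a reporter.
3. *Cover a reporter $v_j$.* Send the name $j$ with probability $\frac12$.

If $m\ge2L+2$, set $s=\lfloor m/2\rfloor$ and $\tau=\tau'=1$. Every user reports, samples, and covers himself/herself $L$ times.

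Otherwise set $s=1$, $\tau=1/(8L)$ and $\tau'=\frac12$. The public string independently makes each user a reporter with probability $\tau$, a sampler with probability $\tau'$, and a helper otherwise. Each reporter is covered by $L$ helpers of his/her own. If there are too few helpers, nobody speaks and the output is $0$.

Let $N_j$ be the number of copies of the name $j$. Summing over reporters, the collector computes

$$\hat X=\frac{d^2}{s\tau\tau'}\sum_j\tilde d_j\Big(N_j-\frac L2\Big),\qquad \hat Q=\frac1\tau\sum_j\Big(\tilde d_j^2-\frac{72}{\varepsilon^2}\Big).$$

**Theorem 4.1.** *$\mathbf{Sample_{ru}}$ uses at most $m$ messages per user and provides $(\varepsilon,\delta)$-edge DP on $\mathcal G_d$.*

*Proof.* A user sends at most $1+s+L\le m$ messages in the first case and at most one in the second. Adding an edge replaces one blank in each of two lists. With the roles and orderings fixed, each endpoint selects at most two more names and loses none. So the degrees and the name counts undergo at most six unit changes in total. Laplace or binomial noise hides each change with parameters $(\varepsilon/6,\delta e^{-\varepsilon}/6)$. Chaining the six steps proves the claim. ∎

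**Theorem 4.2.** *Under (1), $\mathbf{Sample_{ru}}$ has MSE $O(d^5\log^3n/(mM))$ for $1\le m\le d$. Moreover, the reports of $\mathbf{Local_{ru}}$ give a one-message protocol with MSE $O(d^2)$.*

### 4.2 One-Round Algorithm for Assortativity Factor with Central Accuracy

We now want the collector to learn $X$ and $Q$ with central noise, and nothing else. The difficulty is to multiply $d_j$, known to $v_j$, by $T_j$, which is spread over the neighbors of $v_j$.

Fix a prime $q\in[n^{C_1},2n^{C_1}]$ for a large constant $C_1$, so that $\lambda=\Theta(\log n)$. A *lock of size $t$* is a $t\times t$ matrix mailbox. Its owner places a secret $y\in\mathbb F_q$ in the bottom-right entry. A *hit* adds $uv^\top$, for fresh uniform vectors $u,v\in\mathbb F_q^t$.

**Lemma 4.3.** *Suppose a lock of size $t$ receives $\ell$ hits. If $\ell\ge t$, its sum is within distance $2/q$ of uniform, whatever the secret. If $\ell<t$, both $\ell$ and the secret can be computed from the sum, except with probability $4/q$.*

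*Proof.* The hits add up to $UV^\top$, where $U,V$ are uniform $t\times\ell$ matrices. A uniform matrix fails to have full rank with probability at most $2/q$. If $\ell\ge t$ and $U$ has rank $t$, then $UV^\top$ is uniform.

If $\ell<t$, suppose that the first $t-1$ rows of both $U$ and $V$ have rank $\ell$. Then the top-left $(t-1)\times(t-1)$ block of the sum has rank $\ell$. Take a nonsingular $\ell\times\ell$ submatrix of that block, border it with the last row and column, and subtract $y'$ from the corner. The determinant is an affine function of $y'$ with nonzero slope, and it vanishes at $y'=y$. ∎

Locks combine into a *counter*. Put $K=2\lambda^2$ and $H=\lambda+K$. A counter has exactly $\lambda$ senders, holding bits $b_1,\dots,b_\lambda$, and an owner, holding a weight $w$ and a mask $\rho$ in $\mathbb F_q$. For each $t\in\{0,\dots,H\}$ it has a left lock of size $t+1$ and a right lock of size $H-t+1$.

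- A sender with bit 1 hits every left lock and contributes zero to every right lock. A sender with bit 0 does the opposite.
- The owner draws an offset $\eta$ uniformly from $\{0,\dots,K-1\}$. He/she hits every left lock $\eta$ times and every right lock $K-\eta$ times.
- The owner places a fresh uniform secret $y_t$ in left lock $t$, and the secret $y'_t=w(t-\eta)+\rho-y_t$ in right lock $t$.

The owner's hits and secret form a single contribution, so each mailbox receives $\lambda+1$ contributions. Call $\ell=\eta+\sum_ib_i$ the *level* of the counter and $o=w\sum_ib_i+\rho$ its *output*.

**Lemma 4.4.** *Fix the bits, $w$, $\rho$ and $\eta$. The output can be computed from the lock sums, except with probability $O(1/q)$. The joint law of these sums is within distance $O(H/q)$ of a law that depends only on $(\ell,o)$.*

*Proof.* Left locks receive $\ell$ hits and right locks receive $H-\ell$. By Lemma 4.3, left lock $t$ can be opened when $t\ge\ell$, right lock $t$ can be opened when $t\le\ell$, and all other locks are nearly uniform. The collector reads $\ell$ from left lock $H$ and computes $y_\ell+y'_\ell=o$. For $t\ne\ell$, only one of the two secrets is in a lock that can be opened. Hence the accessible secrets are uniform subject to the single constraint $y_\ell+y'_\ell=o$. ∎

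The level leaks some information about the bits. Secret sharing will remove this leak.

**Algorithm 2: $\mathbf{Lock_{ru}}$.**

1. The public string is a uniform map $\phi:[n]\to[d]$. Each user $v_j$ owns the slots $(j,1),\dots,(j,d)$. Each neighbor $v_i$ of $v_j$ is a sender in slot $(j,\phi(i))$, with value $d_i$.
2. User $v_j$ computes the number of senders in each of his/her slots from $\mathbf a_j$. Where it is below $\lambda$, he/she plays dummy senders with value $0$ to bring it to $\lambda$.
3. In each slot, every sender splits the value afresh into $\lambda$ uniform additive shares in $\mathbb F_q$ and writes each share with $\lambda$ binary digits.
4. For each slot of $v_j$, each share index and each digit position $\beta\in\{0,\dots,\lambda-1\}$, the senders run a counter on the corresponding digits. Its owner is $v_j$, with weight $2^\beta d_j$ and a fresh uniform mask.
5. Each $v_j$ contributes minus the sum of his/her masks to one global mailbox, and $d_j^2$ to another. User $v_1$ adds to these two contributions independent discrete Laplace noises $Z_1,Z_2$ of scales $12d^2/\varepsilon$ and $8d/\varepsilon$.
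6. The collector obtains $\hat X$ by adding all counter outputs to the first global sum. The second global sum is $\hat Q$. Both are read as integers in $(-q/2,q/2)$.

No user waits for another, so this is a one-round protocol.

**Theorem 4.5.** *Under (1), and for $C_1$ large enough, $\mathbf{Lock_{ru}}$ provides $(\varepsilon,\delta)$-edge DP on $\mathcal G_d$.*

*Proof.* Within $\mathcal G_d$, one edge changes $X$ by at most $6d^2$ and $Q$ by at most $4d$. So the pair $(X+Z_1,Q+Z_2)$ provides $(\varepsilon,0)$-edge DP. We simulate the view from this pair.

A given slot has more than $\lambda$ real senders with probability at most $\binom d{\lambda+1}d^{-\lambda-1}\le2^{-\lambda}$. Fix a map $\phi$ for which no slot overflows. The number of contributions to each mailbox then depends on neither the graph nor $\phi$. By Lemma 3.1, the messages can be simulated from the mailbox sums. By Lemma 4.4, the lock sums can be simulated from the levels and outputs.

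Because of the masks, the outputs are uniform, mutually independent, and independent of the levels and of $Z_1,Z_2$. Summing over digits, shares and slots shows that the outputs owned by $v_j$ add up to $d_jT_j$ plus the masks of $v_j$. So the first global sum is $X+Z_1$ minus the sum of all outputs, and the second is $Q+Z_2$.

It remains to simulate the levels. Fix a slot and a share index. Given the shares, the vector of its $\lambda$ levels is a point of $\{0,\dots,\lambda\}^\lambda$ plus a uniform point of $\{0,\dots,K-1\}^\lambda$. Let $\nu$ be the uniform law on $\{\lambda,\dots,K-1\}^\lambda$. The law of the vector is at least $(1-\lambda/K)^\lambda\nu\ge\nu/2$. It can therefore be generated by tossing a fair coin. On heads we draw from $\nu$, and on tails we draw from a law that depends only on the shares with this index.

Except with probability $2^{-\lambda}$, some share index of the slot gets heads. The shares with the other indices are uniform and independent, whatever the senders' values. Thus the levels of the slot are within distance $2^{-\lambda}$ of their law when all values are zero. Different slots use independent randomness.

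There are $O(nd\lambda^8)$ scalar mailboxes, so the total simulation error is $\mu=O(nd\lambda^8/q)$. The view provides $(\varepsilon,(1+e^\varepsilon)\mu)$-edge DP, which suffices for large $C_1$. ∎

**Theorem 4.6.** *Under (1), and for $C_1$ large enough, $\mathbf{Lock_{ru}}$ has MSE $O(d^4/M^2)$.*

**Theorem 4.7.** *In $\mathbf{Lock_{ru}}$, each user sends $O(d\log^{10}n)$ messages of $O(\log n)$ bits. The collector uses $\tilde O(nd)$ time and space.*

*Proof.* A user plays $O(d\lambda)$ roles in slots. A slot has $\lambda^2$ counters, a counter has $O(H^3)=O(\lambda^6)$ scalar mailboxes, and a contribution takes $O(\lambda)$ messages. The collector sorts and adds the messages, then runs Gaussian elimination on matrices of polylogarithmic size. ∎

### 4.3 Lower Bounds for Assortativity Factor

**Theorem 4.8.** *Under (1), there is a constant $c>0$ such that every $m$-message protocol with $1\le m\le cd/\log n$ has*

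$$\mathrm{MSE}=\Omega\Big(\min\Big\{d^2,\ \frac{d^5}{mM\log n}\Big\}\Big).$$

The proof turns a protocol into a summary of a secret bipartite graph from which the number of edges between two given sets can be estimated. The summary has a differentially private part of unrestricted length and a non-private part of $O(m\log n)$ bits per node. The two parts account for the two terms of the minimum.

**Theorem 4.9.** *Under (1), every $(\varepsilon,\delta)$-edge DP mechanism, including one run by a trusted curator, has MSE $\Omega(d^4/M^2)$.*

If $d\ge c^{-1}\log n$, Theorem 4.8 gives MSE $\Omega(d^4/M)$ at $m=\lfloor cd/\log n\rfloor$. By Theorems 4.5–4.7, polylogarithmically more messages reduce it by a factor $\Omega(M)$.

## 5 Discussion

The bounds leave open the window between $d/\log n$ and $d\log^{10}n$ messages, as well as the dependence on $\varepsilon$. We have not optimized the exponent 10. The results are asymptotic, and we report no experiments.

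$\mathbf{Lock_{ru}}$ relies on the degree bound and on the participation of all users. If a sender drops out, a counter can be opened at two indices, which reveals its owner's degree. We claim no protection against dropouts or collusion. The lower bounds apply equally to protocols that offer such protection or are private on all graphs. Theorem 4.8 does not cover interactive protocols.

## 6 Conclusion

Under (1), one-round shuffling for the assortativity factor has three regimes, up to logarithmic factors. Below $d^3/M$ messages per user, it is no more accurate than local privacy. Between $d^3/M$ and $d$ messages, the optimal MSE decreases like $1/m$. Above $d$ messages, it is that of a trusted curator.

## Supplementary Material

### Proof of Theorem 4.2

Let $I_{ij}$ indicate that the orderings of $v_i$ select the neighbor $v_j$. We draw orderings and noisy degrees for all users, whatever their roles. For distinct neighbors $v_j,v_{j'}$ of $v_i$,

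$$\alpha_i:=\mathbb EI_{ij}=\frac{sd_i}{d^2}\le\frac sd,\qquad \alpha'_i:=\mathbb EI_{ij}I_{ij'}=\frac{s(s-1)\,d_i(d_i-1)}{d^2(d-1)^2}\le\alpha_i^2 .$$

Hence, for real coefficients $w_j$ indexed by the neighbors of $v_i$,

$$\mathbb V\Big(\sum_jw_jI_{ij}\Big)=(\alpha_i-\alpha_i')\sum_jw_j^2+(\alpha_i'-\alpha_i^2)\Big(\sum_jw_j\Big)^2\le\frac sd\sum_jw_j^2. \tag{A.1}$$

Since $n\le M$, we also have $\sum_j\mathbb E\tilde d_j^2=O(Md)$.

*The case $m\ge2L+2$.* Given the noisy degrees, $\hat X$ has mean $\sum_j\tilde d_jT_j$. This quantity has mean $X$ and variance $O(Md^3)$. By (A.1) and $s\ge L$, the expected conditional variance of $\hat X$ is at most

$$\frac{d^4}{s^2}\sum_j\Big(\frac{sd_j}{d}+\frac L4\Big)\mathbb E\tilde d_j^2=O\Big(\frac{Md^5}{s}\Big).$$

The estimate $\hat Q$ is unbiased with variance $O(Q+n)=O(Md)$. By (2), the MSE is $O(d^5/(mM))$.

*The case $m<2L+2$.* Except with probability $e^{-\Omega(n/L)}$, there are at most $n/(4L)$ reporters and at least $n/4$ helpers. We may therefore analyze the estimator as if covers were always available. They add conditionally centered noise to $\hat X$, of variance $O(d^4\tau^{-1}L\cdot Md)=O(L^2Md^5)$.

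The rest of $\hat X$ is $\frac{d^2}{\tau\tau'}\sum_{(i,j)}F_{ij}$, summed over ordered adjacent pairs, where

$$F_{ij}=\tilde d_j\,I_{ij}\,\mathbf 1[v_i\text{ is a sampler and }v_j\text{ is a reporter}].$$

Its mean is $X$. Terms on disjoint pairs of users are independent. So $\mathbb V(\sum F_{ij})\le2\sum_v\mathbb EU_v^2$, where $U_v$ is the sum of $|F_{ij}|$ over the pairs containing user $v$.

At most one term with $i=v$ is nonzero, so the sum of these terms has second moment $O(\tau d\,d_v)$. The terms with $j=v$ add up to at most $|\tilde d_v|\,\mathbf 1[v\text{ is a reporter}]\sum_iI_{iv}$. Here $\sum_iI_{iv}$ is a sum of independent indicators with mean at most $d_v/d\le1$, so the second moment is again $O(\tau d\,d_v)$. Thus $\mathbb V(\sum F_{ij})=O(\tau Md)$, which contributes $O(LMd^5)$ to $\mathbb V(\hat X)$.

Finally, $\hat Q$ is unbiased with variance $O(\tau^{-1}\sum_j(d_j^4+1))=O(LMd^3)$. By (2), the MSE is $O(L^2d^5/M)=O(L^3d^5/(mM))$.

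*The reports of $\mathbf{Local_{ru}}$.* Each user sends one message containing his/her name, $\tilde d_i=d_i+\mathrm{Lap}(4/\varepsilon)$, and randomized responses with budget $\varepsilon/2$ for the bits $a_{ij}$ with $j<i$. This provides $(\varepsilon,0)$-edge DP. Let $\hat a_{ij}$ be the debiased bits and $\hat X=2\sum_{j<i}\hat a_{ij}\tilde d_i\tilde d_j$, which is unbiased. Conditioning on the noisy degrees gives

$$\mathbb V(\hat X)=O\Big(\big(\textstyle\sum_j\mathbb E\tilde d_j^2\big)^2\Big)+O\Big(\textstyle\sum_jT_j^2+M\Big)=O(M^2d^2).$$

The estimate $\hat Q=\sum_j(\tilde d_j^2-32/\varepsilon^2)$ is unbiased with variance $O(Md)$. By (2), the MSE is $O(d^2)$. ∎

### Proof of Theorem 4.6

For large $C_1$, the probability that a slot overflows or a counter is decoded wrongly is at most $n^{-4}$. This event contributes $O(d^4/n^4)=O(d^4/M^2)$ to the MSE.

Outside it, $\hat X\equiv X+Z_1$ and $\hat Q\equiv Q+Z_2$ modulo $q$, as computed in the proof of Theorem 4.5. A wrap-around requires noise of magnitude at least $q/2-2Md^2\ge2Md^2$. After clipping, the two errors are therefore at most $|Z_1|$ and $|Z_2|$ in all cases. Since $\mathbb EZ_1^2=O(d^4)$ and $\mathbb EZ_2^2=O(d^2)$, inequality (2) gives the result. ∎

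### Proof of Theorem 4.8

We first show that a private summary, even with some additional non-private bits, cannot be used to verify a weak planted partition.

Let $0<p\le\frac12$ and $D=pk$. Let $A\mapsto(Y,W)$ be a randomized map on $\{0,1\}^{k\times k}$. Assume that the laws of $Y$ are $(\varepsilon',\delta')$-close on matrices differing in one entry, and that $W$ takes at most $e^b$ values. Under $P_\gamma$, draw $x,z$ independently and uniformly from $\{\pm1\}^k$, then independent entries $A_{ij}\sim\mathrm{Bernoulli}(p(1+\gamma x_iz_j))$, and then $(Y,W)$. Put

$$B=D^2+k+b+\delta'kD .$$

**Lemma B.1.** *There is $c_2\in(0,\frac12)$, depending only on $\varepsilon'$, with the following property. If $\gamma^2B\le c_2$, then every event $S$ determined by $(Y,W,x,z)$ and independent coins satisfies*

$$P_\gamma(S)\le\tfrac1{10}+2\sqrt{P_0(S)} .$$

*Proof.* Expectations are under $P_0$ unless indicated otherwise.

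*Step 1: good pairs.* Order the entries of $A$. Put $\pi_e=P_0(A_e=1\mid Y,A_{<e})$ and $\kappa=2e^{\varepsilon'}$. Call the entry $e$ *exposed* if $A_e=1$ and the event $F=\{\pi_e>\kappa p\}$ occurs.

Let $f_t=P_0(F\mid A_e=t)$. The entries are independent and $F$ is determined by $(Y,A_{<e})$, so privacy gives $f_1\le e^{\varepsilon'}f_0+\delta'$. Since $P_0(F)$ is an average of $f_0$ and $f_1$, it follows that $f_1\le e^{\varepsilon'}P_0(F)+\delta'$. On the other hand,

$$pf_1=\mathbb E[\pi_e\mathbf 1_F]\ge\kappa pP_0(F).$$

Together these give $f_1\le2\delta'$. So the expected number of exposed entries is at most $2\delta'kD\le2B$.

Let $\|N\|_4=(\operatorname{tr}[(NN^\top)^2])^{1/4}$ be the Schatten 4-norm. It dominates the operator norm and is monotone on entrywise nonnegative matrices. Counting closed walks of length four gives

$$\mathbb E\|A\|_4^4\le D^4+2kD^2+kD\le B^2 .$$

Call $(A,Y)$ *good* if at most $100B$ entries are exposed and $\|A\|_4\le3\sqrt B$. Let $g$ be the indicator of this event. By Markov's inequality, $\mathbb Eg\ge0.96$. For a good pair, the number $\|A\|_0$ of ones satisfies $p\|A\|_0\le pk\|A\|_4\le3B$.

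*Step 2: the overlap of two posterior samples.* Fix a 0/1 matrix $A'$ with $p\|A'\|_0\le3B$. Reveal the entries of $A$ in order, given $Y$. Each is an unexposed one with conditional probability at most $\kappa p$. Therefore

$$\mathbb E\big[g\,e^{\langle A,A'\rangle}\mid Y\big]\le e^{100B}(1+2\kappa p)^{\|A'\|_0}\le e^{(100+6\kappa)B}.$$

Conditioning also on $W=w$ multiplies this bound by at most $1/P_0(w\mid Y)$, and $\mathbb E[1/P_0(W\mid Y)]\le e^b$.

Now let $A'$ be a conditionally independent copy of $A$ given $(Y,W)$, and let $g'$ indicate that $(A',Y)$ is good. We obtain $\mathbb E[gg'e^{\langle A,A'\rangle}]\le e^{(101+6\kappa)B}$. By Jensen's inequality, for small $c_2$,

$$\mathbb E\big[gg'e^{\gamma^2\langle A,A'\rangle}\big]\le e^{(101+6\kappa)\gamma^2B}\le2. \tag{B.1}$$

*Step 3: averaging over the signs.* For a real matrix $N$, let $|N|$ be its entrywise absolute value, and let $\theta=\|\,|N|\,\|_4$. If $\theta\le\frac12$, then

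$$\Big|\mathbb E_{x,z}\prod_{i,j}(1+x_iz_jN_{ij})-1\Big|\le e^{2\theta^4}-1. \tag{B.2}$$

Indeed, the expectation is the sum of $\prod_{e\in J}N_e$ over the edge sets $J$ of $K_{k,k}$ in which all degrees are even. Each such set is an edge-disjoint union of cycles. Give a cycle $\mathcal C$ the weight $\mathrm{wt}(\mathcal C)=\prod_{e\in\mathcal C}|N_e|$. The left side of (B.2) is then at most $\prod_{\mathcal C}(1+\mathrm{wt}(\mathcal C))-1$, and

$$\sum_{\mathcal C}\mathrm{wt}(\mathcal C)\le\sum_{t\ge2}\operatorname{tr}\big[(|N||N|^\top)^t\big]\le\sum_{t\ge2}\theta^{2t}\le2\theta^4 .$$

*Step 4: the second moment.* Put $\bar A_{ij}=(A_{ij}-p)/(1-p)\in[-1,1]$. The density of $P_\gamma$ with respect to $P_0$ is

$$\Lambda_A=\prod_{i,j}(1+\gamma x_iz_j\bar A_{ij}).$$

Since $|\bar A_{ij}|\le A_{ij}+2p$, a good pair has $\|\,|\bar A|\,\|_4\le3\sqrt B+2D\le5\sqrt B$. For small $c_2$, (B.2) then gives $\mathbb E_{x,z}\Lambda_A\ge0.99$. Hence $P_\gamma(\text{good})\ge0.9$.

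For two good pairs, write

$$\Lambda_A\Lambda_{A'}=\prod_{i,j}(1+\gamma^2\bar A_{ij}\bar A'_{ij})(1+x_iz_jN_{ij}),\qquad N_{ij}=\frac{\gamma(\bar A_{ij}+\bar A'_{ij})}{1+\gamma^2\bar A_{ij}\bar A'_{ij}}.$$

Here $\|\,|N|\,\|_4\le20\gamma\sqrt B$ and $\sum\bar A_{ij}\bar A'_{ij}\le\langle A,A'\rangle+4D^2$. For small $c_2$, (B.2) yields $\mathbb E_{x,z}\Lambda_A\Lambda_{A'}\le2e^{\gamma^2\langle A,A'\rangle}$.

Let $\Psi=\mathbb E[g\Lambda_A\mid Y,W,x,z]$. Under $P_0$, the signs are independent of $(A,Y,W)$. So (B.1) gives $\mathbb E\Psi^2=\mathbb E[gg'\Lambda_A\Lambda_{A'}]\le4$. By the Cauchy–Schwarz inequality,

$$P_\gamma(S)\le\tfrac1{10}+\mathbb E[\mathbf 1_S\Psi]\le\tfrac1{10}+2\sqrt{P_0(S)}. \qquad ∎$$

We now prove the theorem. Fix an $m$-message protocol with MSE $R$.

*The graphs.* Put $h=\lfloor d/2\rfloor\ge d/3$ and $k=\lfloor M/(4h)\rfloor$. By (1), we have $d\le k\le n/8$ and $k=\Theta(M/d)$. Call $A\in\{0,1\}^{k\times k}$ *light* if all its row and column sums are at most $h$. Let $\sigma$ be the vector of these $2k$ sums.

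For a light $A$ and labels $\xi,\zeta\in\{0,1\}^k$, define $G(A,\xi,\zeta)$ as follows.

- There is a left side and a right side. Each has $k$ *core* nodes and $k$ *anchor* nodes, both indexed modulo $k$. The left cores carry the labels $\xi$ and the right cores carry the labels $\zeta$.
- Left core $i$ is joined to right core $j$ when $A_{ij}=1$.
- A core $u$ with label $\beta$ is joined to the anchors $u+1,\dots,u+h(1+\beta)-\sigma_u$ of its side. Its degree is then exactly $h(1+\beta)$, and every anchor has degree at most $2h$.
- So far there are at most $4hk\le M$ edges. At least $n/2$ nodes remain, and a fixed $2h$-regular circulant graph on them has at least $hn/2\ge M$ edges. Add its edges in a fixed order until the total is $M$.

This graph lies in $\mathcal G_d$. The triple $(\sigma,\xi,\zeta)$ determines all degrees and all edges that do not join two cores. The edges between cores contribute $h^2\sum A_{ij}(1+\xi_i)(1+\zeta_j)$ to $X/2$. Hence, for a known function $f$,

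$$r_u=\frac{h^2}{M}\,\Phi+f(\sigma,\xi,\zeta),\qquad\text{where }\Phi=\xi^\top A\zeta. \tag{B.3}$$

*The summary.* The neighbor list $\mathbf a_u^\beta$ of a core $u$ with label $\beta$ depends only on $\beta$ and on the row or column of $u$. Extend its definition to all matrices $A$ by letting $u$ keep only the first $h$ ones of that row or column.

Draw one public string $\omega$. For each of the $4k$ pairs $(u,\beta)$, run the whole protocol, with fresh private coins, on the star that joins $u$ to $\mathbf a_u^\beta$. Let $Y$ consist of $\omega$ and these $4k$ shuffled outputs. Let $W$ consist of $\sigma$ and, for each run, the positions of the messages sent by the center $u$. Then $W$ takes at most $(k+1)^{2k}(nm+1)^{4km}$ values, so $b=O(km\log n)$.

Changing one entry of $A$ affects at most four stars. In each, it deletes at most one edge and inserts at most one. Performing the deletion first keeps the star in $\mathcal G_d$. At each of these at most eight steps, the other runs are post-processing of $\omega$. So $Y$ satisfies the hypothesis of Lemma B.1 with $\varepsilon'=8\varepsilon$ and $\delta'=8e^{8\varepsilon}\delta$.

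Given $(Y,W,\xi,\zeta)$ for a light $A$, we can reproduce the collector's view on $G(A,\xi,\zeta)$ exactly in law. For each core, we read its messages from the run that matches its label. They have the right law because a randomizer sees only $\omega$ and its own list. For all other users, we know their lists and run their randomizers. By (B.3), this gives an estimate $\hat\Phi$ with

$$\mathbb E(\hat\Phi-\Phi)^2\le M^2R/h^4 \tag{B.4}$$

for every light $A$ and all labels. If $A$ is not light, set $\hat\Phi=0$.

*The test.* Take $D=\eta h$ for a small constant $\eta\le\frac18$. Set

$$p=D/k,\qquad \gamma=\sqrt{c_2/B},\qquad \xi=\frac{1+x}2,\qquad \zeta=\frac{1+z}2,\qquad \Delta=\frac{\gamma kD}9 .$$

Given the signs, $\Phi$ is binomial with variance at most $2kD$. Its mean is $p|\xi||\zeta|$ under $P_0$ and $(1+\gamma)p|\xi||\zeta|$ under $P_\gamma$, where $|\xi|$ and $|\zeta|$ count ones. With probability $1-o(1)$, both counts are at least $k/3$, and the two means then differ by at least $\Delta$. Moreover,

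$$\frac{kD}{\Delta^2}=\frac{81B}{c_2kD}\le\frac{81}{c_2}\Big(\eta+O\Big(\frac{m\log n}{\eta d}\Big)+\delta'\Big).$$

Choose first $\eta$ and then $c$ small. By Chebyshev's inequality, $\Phi$ is within $\Delta/4$ of its conditional mean, except with probability $1/200$ under either law.

Each row or column sum has conditional mean at most $h/4$, so it exceeds $h$ with probability at most $(e/4)^h$. Since $d\ge c^{-1}\log n$, the matrix $A$ is light with probability $1-o(1)$ for small $c$.

Suppose that $M^2R/h^4\le\Delta^2/3200$. By (B.4), for light $A$ we have $|\hat\Phi-\Phi|<\Delta/4$ except with probability $1/200$. The event $S=\{\hat\Phi>p|\xi||\zeta|+\Delta/2\}$ then satisfies $P_0(S)\le\frac1{50}$ and $P_\gamma(S)\ge\frac{49}{50}$. This contradicts Lemma B.1. Since $kD=\Theta(M)$, we conclude that

$$R>\frac{h^4\Delta^2}{3200M^2}=\Omega\Big(\frac{d^4}{B}\Big).$$

Finally, $\delta\le1/n$ gives $\delta'kD=O(k)$, so $B=O(d^2+mM\log n/d)$. Substituting this bound proves the theorem. ∎

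### Proof of Theorem 4.9

Take two nodes $u,v$, each with $d-1$ leaves of its own, and two more nodes $u',v'$. Let $G_0$ contain the edges $uv$ and $u'v'$, and let $G_1$ contain $uu'$ and $vv'$ instead. Complete both graphs to $M$ edges with the same part of a circulant graph on the remaining nodes, as above.

The two graphs have equal degrees, so their assortativity factors differ by $(d^2+1-2d)/M=(d-1)^2/M$. They are joined by four edge changes within $\mathcal G_d$. The two output laws are therefore $(4\varepsilon,4e^{4\varepsilon}\delta)$-close.

Guess the graph whose factor is nearer to the estimate, and let $e_0,e_1$ be the error probabilities on $G_0,G_1$. Closeness gives $1-e_1\le e^{4\varepsilon}(e_0+4\delta)$, so $\max\{e_0,e_1\}=\Omega(1)$. A wrong guess means an estimation error of at least $(d-1)^2/(2M)$. Hence the MSE is $\Omega(d^4/M^2)$. ∎
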